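# Incremental versus Centralized Stochastic Gradient Descent on Convex Sets: The Effect of Projecting at Every Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Incremental Robbins-Monro Gradient (IRMG) algorithm, an estimate travels around a ring of sensors. Each sensor takes a stochastic gradient step and projects onto a convex constraint set, whereas a fusion center would add the gradients and project once. We ask whether the extra projections change the estimate to leading order. We assume smooth costs with a strongly convex expected sum, measurements that are i.i.d. in time, and the same polynomially decreasing step sizes for both algorithms. We show that the algorithms are asymptotically equivalent whenever all magnifications of the constraint set near the solution are translates of cones. This covers polyhedra, smooth constraints with independent gradients, and the semidefinite cone. For sets with a second-order expansion at the solution, we give a necessary and sufficient condition for equivalence on all strictly complementary problems. When the condition fails, the effect can be large and of either sign. On one set in four dimensions, the asymptotic mean square error of IRMG can be larger or smaller than the centralized error by a factor proportional to the number of sensors. Reordering the sensors can also change it by such a factor.

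## I. INTRODUCTION

A sensor network that estimates a parameter by passing messages avoids sending its data to a fusion center. One hopes that this saving costs accuracy only during a transient. For consensus-based methods on unconstrained, strongly convex problems this is known to be so, and it is called asymptotic network independence [1]. In this paper we examine the corresponding question for incremental methods with constraints.

There are $m$ sensors, and sensor $i$ observes samples $R_{i,n}$ of a random variable $R_i$. The network seeks

$$x^*=\arg\min_{x\in X}f(x),\qquad f(x)=\sum_{i=1}^m E[g_i(x,R_i)].$$

The IRMG algorithm of Ram, Nedić and Veeravalli [2] is

$$z_{0,n}=x_n,\qquad z_{i,n}=P_X\big[z_{i-1,n}-\alpha_n\nabla g_i(z_{i-1,n},R_{i,n})\big],\qquad x_{n+1}=z_{m,n},\tag{1}$$

where $P_X$ is the Euclidean projection. With the same data, a fusion center would run

$$y_{n+1}=P_X\Big[y_n-\alpha_n\sum_{i=1}^m\nabla g_i(y_n,R_{i,n})\Big].\tag{2}$$

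In the experiment of [2], algorithm (1) is faster than (2), and the authors credit the intermediate projections. We ask whether these projections can have a lasting effect. Under the conditions below, both mean square errors are $O(\alpha_n)$. We therefore call the algorithms *equivalent* if

$$E\|x_n-y_n\|^2=o(\alpha_n).\tag{3}$$

Equivalent algorithms have the same mean square error up to $o(\alpha_n)$, and their errors divided by $\sqrt{\alpha_n}$ have the same limit laws.

The standard analyses of incremental methods [2]–[4] bound the effect of the sub-steps by a term of the same order as the noise, so they do not decide (3). Mishchenko, Khaled and Richtárik [5] observed that a proximal step after every component spoils the comparison with a full gradient step. They moved it to the end of the cycle, as does the recent work [6]. The theory of reflected paths stops at the borderline. Reflection in a polyhedron is Lipschitz in the input [7], which leads one to expect (3) there. For general convex sets the classical estimate is Hölder with exponent $1/2$ [8], which corresponds to $O(\alpha_n)$ in place of $o(\alpha_n)$.

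More is known about centralized methods. Buche and Kushner [9] derive reflected diffusion limits, and Law, Walton and Yang [10] treat sharp minima. Duchi and Ruan [11] give a local minimax bound that involves the curvature of the constraints. Davis, Drusvyatskiy and Jiang [12] show that the averaged iterates of (2) attain this bound when there is a suitably regular active manifold.

Our contribution is a geometric criterion for (3). We give a sufficient condition that needs neither strict complementarity nor an active manifold. For sets with a second-order expansion, we then characterize equivalence on strictly complementary problems. Finally, we show by example that either algorithm can be asymptotically better by a factor of order $m$. To our knowledge, the criterion and this two-sided effect are new.

Section II states the model and the geometric definitions. Section III gives the equivalence theorems, Section IV gives the example, and Section V concludes. All proofs are in the Appendix.

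## II. PRELIMINARIES

### A. The Model

The initial points $x_1,y_1\in X$ are deterministic. We use the following conditions.

1) The set $X\subseteq\mathbb R^d$ is closed and convex, with nonempty interior.
2) The gradients $\nabla g_i(\cdot,r)$ are Lipschitz, uniformly in $r$. For every $x$, $g_i(x,R_i)$ is integrable and $E\|\nabla g_i(x,R_i)\|^2<\infty$. The function $f$ is $\mu$-strongly convex on $X$, with $\mu>0$.
3) The vectors $(R_{1,n},\dots,R_{m,n})$ are i.i.d. in $n$.
4) The step size is $\alpha_n=\alpha_1n^{-q}$ with $0<q\le1$, and $2\mu\alpha_1>1$ if $q=1$.

The individual costs need not be convex, and different sensors may be dependent. A set with empty interior can be treated inside its affine hull. Put $\beta=1/\alpha_1$ if $q=1$ and $\beta=0$ otherwise. Then

$$\alpha_n/\alpha_{n+1}=1+\beta\alpha_n+o(\alpha_n),\qquad \beta<2\mu.\tag{4}$$

### B. Magnifications of the Constraint Set

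Limits of sets are in the Painlevé–Kuratowski sense [13, Ch. 4]. With this convergence, the closed convex sets containing the origin form a compact metrizable space. On it, $P_A[w]$ is continuous in $(A,w)$, and the support function $\sigma_A(\nu)=\sup_{a\in A}\nu^Ta$ is lower semicontinuous in $(A,\nu)$.

A *shifted cone* is a set $a+K$, where $K$ is a closed convex cone. Its apexes form the affine subspace $a+(K\cap-K)$.

The iterates lie within about $\sqrt{\alpha_n}$ of $x^*$ and move by about $\alpha_n$ per step. Our first definition describes how $X$ looks on these scales.

**Definition 1:** A *magnification* of $X$ at $x^*$ is a limit of sets $(X-z_k)/t_k^2$, where $z_k\in X$, $t_k\to0^+$ and $\|z_k-x^*\|=O(t_k)$. The set $X$ is *conical* at $x^*$ if every magnification is a shifted cone.

Let $N$ be the normal cone of $X$ at $x^*$. As in [14], let $V=\operatorname{span}N$ and $U=V^\perp$. The problem is *strictly complementary* if $-\nabla f(x^*)$ lies in the relative interior of $N$. For $u\in U$, put

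$$S_t(u)=\{v\in V:\ x^*+tu+t^2v\in X\}.$$

**Definition 2:** The set $X$ has a *second-order expansion* at $x^*$ if, for each $u\in U$, the sets $S_t(u')$ converge to a nonempty set $S(u)$ as $t\to0^+$ and $u'\to u$ in $U$.

The set $U+2S(u)$ is the usual second-order tangent set [13, Ch. 13]. For example, let $X$ be given by finitely many convex $C^2$ inequalities $c_j\le0$ that satisfy Slater's condition. Taylor's formula shows that the expansion exists, with

$$S(u)=\{v\in V:\ \nabla c_j(x^*)^Tv+\tfrac12u^T\nabla^2c_j(x^*)u\le0\ \text{ for all active }j\}.$$

## III. EQUIVALENCE WITH THE CENTRALIZED ALGORITHM

We begin with the sufficient condition.

**Theorem 1:** Let Conditions 1–4 hold. If $X$ is conical at $x^*$, then (3) holds.

**Proposition 1:** Under Condition 1, $X$ is conical at $x^*$ in each of the following cases:

1) $X$ is a polyhedron.
2) $X$ is given by finitely many convex $C^1$ inequalities whose active gradients at $x^*$ are linearly independent.
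3) $X$ is the cone of positive semidefinite matrices.

Theorem 1 does not require either algorithm to have a limit law. Since (2) does not involve the order of the sensors, the theorem also shows that the order has no effect at scale $\sqrt{\alpha_n}$.

We next give the exact criterion.

**Theorem 2:** Let $X$ satisfy Condition 1 and have a second-order expansion at a point $x^*\in X$. The following statements are equivalent.

1) For every $u\in U$, the set $S(u)$ is a shifted cone.
2) Relation (3) holds for every strictly complementary problem on $X$ that has solution $x^*$ and satisfies Conditions 2–4.

If statement 1 fails, there is a strictly complementary least squares problem, with two independent sensors and bounded measurements, for which (3) fails for every step size allowed by Condition 4.

The mechanism is as follows. The $U$-component $u$ of the scaled error moves slowly, while the $V$-component moves quickly inside $S(u)$. Each projection onto a curved constraint pulls $u$ toward zero. The average of the projection corrections must balance $\nabla f(x^*)$, so it is the same for both algorithms. If $S(u)$ is a shifted cone, this average determines the pull. Otherwise, the pull depends on how the corrections are shared among the constraints. Disagreements between sensors cancel in (2), but in (1) they change this sharing.

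## IV. AN EXAMPLE

We now show how large the effect can be. Let

$$X=\{(r,s,h_1,h_2)\in\mathbb R^4:\ h_1\ge0,\ h_2\ge0,\ r^2+|s|\le h_1+h_2\}.\tag{5}$$

The sensors have linear costs and share a ridge penalty:

$$g_i(x,R_i)=\frac{\|x\|^2}{2m}-R_i^Tx.\tag{6}$$

Up to a term free of $x$, this is the least squares cost $\|x-mR_i\|^2/(2m)$, and $\mu=1$.

Let $m$ be even. Put $\omega_i=1$ for $i\le m/2$ and $\omega_i=-1$ otherwise. Let $\xi_1,\dots,\xi_m,\varepsilon$ be independent uniform signs, drawn afresh in each cycle. We consider three networks:

- Network 1: $R_i=(\xi_i,\ 0,\ -1+2\omega_i,\ -1-2\omega_i)$.
- Network 2: the sensors of Network 1, reordered so that the signs $\omega_i$ alternate.
- Network 3: $R_i=(\xi_i,\ 70\omega_i,\ -1+2\varepsilon,\ -1-2\varepsilon)$. Here the disturbance $\varepsilon$ is common to all sensors.

In each case $f(x)=\frac12\|x\|^2+m(h_1+h_2)$ and $x^*=0$.

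**Theorem 3:** Let $x_1=y_1=0$ and let Condition 4 hold. Then the following bounds hold as $n\to\infty$. Lower bounds refer to the limit inferior and upper bounds to the limit superior.

| Network | IRMG: $E\Vert x_n\Vert^2/\alpha_n$ | Centralized: $E\Vert y_n\Vert^2/\alpha_n$ |
|---|---|---|
| 1 | $\ge m/47$ | $\le1/4$ |
| 2 | $\le 11$ | $\le1/4$ |
| 3 | $\le3/8$ | $\ge m/47$ |

In Network 1, the two halves of the ring take turns holding the iterate away from the curved constraint, and IRMG is worse by a factor of at least $m/12$. Interleaving the same sensors reduces the normalized error to a constant. In Network 3, the common disturbance keeps the centralized iterate off the curved constraint. The disagreement in the coordinate $s$ returns the incremental iterate to it, and IRMG is better by a factor of at least $m/18$. We have not optimized the constants.

## V. CONCLUDING REMARKS

Under Conditions 1–4, projecting at every sensor has no effect at scale $\sqrt{\alpha_n}$ on the familiar constraint sets of Proposition 1. On other sets it can permanently help or hurt.

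Our comparison is asymptotic, concerns the last iterate, and uses equal step sizes for the two algorithms. It does not address the transient observed in [2]. Without strict complementarity or a second-order expansion we have only a sufficient condition, and an exact criterion in that generality remains open.

## APPENDIX

### A. Basic Estimates

We take $x^*=0$ and put $\lambda=\nabla f(0)$, so that $\lambda^Tx\ge0$ on $X$. Constants $C$ do not depend on $n$, and we often omit the index $n$ within a cycle. Write

$$w_i=-\nabla g_i(z_{i-1},R_i),\qquad z_i=z_{i-1}+\alpha(w_i-\nu_i).$$

The *correction* $\nu_i$ is normal to $X$ at $z_i$, and both $\|\nu_i\|$ and $\|w_i-\nu_i\|$ are at most $\|w_i\|$. Algorithm (2) is algorithm (1) with a single sensor, so all general statements apply to it. We mark its variables with a tilde.

Let $G(x)=\sum_i\nabla g_i(x,R_i)$ and $\Gamma=\|x_n\|+\sum_i\|\nabla g_i(0,R_i)\|$. By induction on $i$, $\|w_i\|\le C\Gamma$ and $\|z_i-x_n\|\le C\alpha\Gamma$. Summing the inequalities $\|z_i\|^2\le\|z_{i-1}+\alpha w_i\|^2$ gives

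$$\|x_{n+1}\|^2\le\|x_n\|^2-2\alpha x_n^TG(x_n)+C\alpha^2\Gamma^2.\tag{7}$$

Put $e_n=E\|x_n\|^2/\alpha_n$. Since $x^T\nabla f(x)\ge\lambda^Tx+\mu\|x\|^2$, relations (4) and (7) give

$$e_{n+1}\le\big(1-(2\mu-\beta+o(1))\alpha_n\big)e_n-2E[\lambda^Tx_n]+C\alpha_n.$$

Hence $e_n$ is bounded, and

$$\frac{e_{n+1}-e_n}{\alpha_n}+\frac{2E[\lambda^Tx_n]}{\alpha_n}\le C.\tag{8}$$

In particular $x_n\to0$ in $L^2$, so the variables $\Gamma^2$ are uniformly integrable.

We will observe the algorithms at random times, which is a form of averaging by occupation measures [15]. A *sampling sequence* is a sequence of random indices $\tau=\tau_j$, independent of the data, with $P(\tau_j=n)=\alpha_n\theta_{j,n}$. We require $\theta_{j,\cdot}$ to have finite support in $[j,\infty)$, and its total variation $T_j=\sum_n|\theta_{j,n+1}-\theta_{j,n}|$ to be bounded in $j$.

The laws of $\tau_j$ and $\tau_j+1$ then differ by $O(\alpha_j)$ in total variation. Consequently, **a process has the same limits in law at times $\tau$ and $\tau+1$.** Also, for a bounded sequence $d_n$, summation by parts gives

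$$\Big|E\Big[\frac{d_{\tau+1}-d_\tau}{\alpha_\tau}\Big]\Big|\le T_j\sup_n|d_n|.\tag{9}$$

**Lemma 1:** For a bounded sequence $d_n$ and $c>0$, there is a sampling sequence with

$$c\,\limsup_n d_n=\lim_jE\Big[\frac{d_{\tau+1}-d_\tau}{\alpha_\tau}+c\,d_\tau\Big].$$

The same statement holds with $\liminf$ in place of $\limsup$.

*Proof:* Define $r_n$ by $d_{n+1}=(1-c\alpha_n)d_n+\alpha_nr_n$. Take $j$ large and $M>j$, and put $\pi_n=\prod_{k=n+1}^M(1-c\alpha_k)$. Then

$$d_{M+1}=\pi_{j-1}d_j+\sum_{n=j}^M\alpha_n\pi_nr_n,\qquad c\sum_{n=j}^M\alpha_n\pi_n=1-\pi_{j-1}.$$

Choose $M=M_j$ so that $\pi_{j-1}\to0$ and $d_{M+1}$ tends to the desired limit. Set $\theta_{j,n}=c\pi_n/(1-\pi_{j-1})$ on $[j,M]$. These weights are monotone and uniformly bounded there. ∎

**Lemma 2:** Let $Z,Z'\ge0$ be finite random variables with the same law. If $E(Z'-Z)^+<\infty$, then $E[Z'-Z]=0$. If in addition $(u,Z)$ and $(u,Z')$ have the same law, then $E[Z'-Z\mid u]=0$.

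*Proof:* The variable $\min(Z',M)-\min(Z,M)$ has mean zero. As $M\to\infty$, its positive and negative parts increase to those of $Z'-Z$. For the second claim, multiply $Z$ and $Z'$ by the indicator of an event determined by $u$. ∎

### B. Proofs of Theorem 1 and Proposition 1

Put $A_n=(X-x_n)/\alpha_n$ and $B_n=(X-y_n)/\alpha_n$. We will use only the following property.

**(H)** Along any sampling sequence, every limit in law of $(A_\tau,B_\tau)$ is almost surely a pair of shifted cones.

If $X$ is conical, then (H) holds. Indeed, $x_\tau/\sqrt{\alpha_\tau}$ and $y_\tau/\sqrt{\alpha_\tau}$ are tight, so Skorokhod's representation shows that the limits are almost surely magnifications.

*Step 1: the change over one cycle.* Let $D_n=x_n-y_n$, $\delta=\sum_i\nu_i-\tilde\nu$ and $\hat w=\sum_iw_i-\tilde w$. Then

$$D_{n+1}=D_n+\alpha(\hat w-\delta),\qquad \hat w=G(y_n)-G(x_n)+O(\alpha\Gamma).$$

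Thus $E\|\hat w\|^2\to0$ and $E[D_n^T\hat w]\le-\mu E\|D_n\|^2+O(\alpha^{3/2})$. Expanding the square,

$$E\|D_{n+1}\|^2\le(1-2\mu\alpha)E\|D_n\|^2+\alpha^2E\Delta_n+o(\alpha^2),\tag{10}$$

where $\Delta_n=\|\delta\|^2-2\delta^TD_n/\alpha$.

Any normal vector $\nu$ of $X$ satisfies $\nu^TD_n/\alpha=\sigma_{B_n}(\nu)-\sigma_{A_n}(\nu)$. Therefore

$$\Delta_n=\|\delta\|^2+2\sum_i\big[\sigma_{A_n}(\nu_i)-\sigma_{B_n}(\nu_i)\big]+2\big[\sigma_{B_n}(\tilde\nu)-\sigma_{A_n}(\tilde\nu)\big].\tag{11}$$

Put $\zeta_i=(z_i-x_n)/\alpha$. Then $\zeta_i=P_{A_n}[\zeta_{i-1}+w_i]$ and $\sigma_{A_n}(\nu_i)=\nu_i^T\zeta_i$. Likewise $\sigma_{B_n}(\tilde\nu)=\tilde\nu^TP_{B_n}[\tilde w]$. So the terms added in (11) are continuous functions of $(A_n,B_n,w_1,\dots,w_m,\tilde w)$, bounded by $C(\Gamma^2+\tilde\Gamma^2)$. The terms subtracted are nonnegative and lower semicontinuous. Hence $\Delta_n$ is an upper semicontinuous function of these variables, and its positive part is uniformly integrable.

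The sequence $d_n=E\|D_n\|^2/\alpha_n$ is bounded. By (4) and (10),

$$\frac{d_{n+1}-d_n}{\alpha_n}+(2\mu-\beta)d_n\le E\Delta_n+o(1).$$

By Lemma 1, it suffices to show that $\limsup_jE\Delta_\tau\le0$ along every sampling sequence.

*Step 2: a stationary limit.* Pass to a subsequence along which $(A_\tau,B_\tau,w_1,\dots,w_m,\tilde w)$ converges in law. Denote the limit sets by $A,B$, and define the corrections and $\Delta\in[-\infty,\infty)$ from the limit variables by the same formulas. Fatou's lemma gives $\limsup E\Delta_\tau\le E\Delta$.

In the limit $\tilde w=\sum_iw_i$, and $(A_{\tau+1},B_{\tau+1})$ converges to

$$A'=A-\sum_i(w_i-\nu_i),\qquad B'=B-(\tilde w-\tilde\nu).$$

Thus $(A',B')$ has the same law as $(A,B)$.

*Step 3: a potential function.* If $P(\Delta=-\infty)>0$, there is nothing to prove. Otherwise, $\sigma_A$ and $\sigma_B$ are almost surely finite at all of $\nu_1,\dots,\nu_m,\tilde\nu$.

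By (H), $A$ and $B$ have apexes $a$ and $b$. Wherever $\sigma_A(\nu)$ is finite, it equals $\nu^Ta$, and $\nu$ is orthogonal to the lineality space of $A$. The same holds for $B$. Let $\Pi$ project onto the orthogonal complement of the sum of the two lineality spaces. Then $\Pi\delta=\delta$, and (11) becomes

$$\Delta=\|\delta\|^2-2\delta^T(b-a)=\|\Pi(b-a-\delta)\|^2-\|\Pi(b-a)\|^2.$$

Now $\Phi(A,B)=\|\Pi(b-a)\|^2$ is the squared distance between the two sets of apexes, which is a Borel function of $(A,B)$. The translated apexes of $A'$ and $B'$ differ by $b-a-\delta$. Hence

$$\Delta=\Phi(A',B')-\Phi(A,B).$$

Lemma 2 gives $E\Delta=0$, which proves Theorem 1. ∎

*Proof of Proposition 1:* In the first two cases write $X=\{x: c_j(x)\le0\text{ for all }j\}$, with nonconstant affine $c_j$ in the polyhedral case. Put $a_j=\nabla c_j(0)$. Pass to a subsequence on which $-c_j(z_k)/t_k^2\to s_j\in[0,\infty]$. Then

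$$c_j(z_k+t_k^2v)/t_k^2\to a_j^Tv-s_j$$

locally uniformly in $v$. In both cases, some direction has negative inner product with every active $a_j$. So the magnification is $\{v:a_j^Tv\le s_j,\ j\in J\}$, where $J=\{j:s_j<\infty\}$ contains only active indices.

This set is a shifted cone if the system $a_j^Tv=s_j$, $j\in J$, has a solution. Independence of the gradients guarantees one. For a polyhedron, $s_j=\lim a_j^T(-z_k/t_k^2)$ for $j\in J$, and a solution exists because the range of a matrix is closed.

For the semidefinite cone, diagonalize $z_k$ by orthogonal matrices, which converge along a subsequence. We may then assume that $z_k/t_k^2=\operatorname{diag}(F_k,F_k')$, where $F_k\to F$ and all diagonal entries of $F_k'$ tend to infinity. By Schur complements, the magnification is $\{W:W_{11}+F\succeq0\}$, which is a shifted cone. ∎

### C. Proof of Theorem 2

Let $K=\{v\in V:\nu^Tv\le0\text{ for all }\nu\in N\}$. The tangent cone of $X$ at $0$ is $U+K$, so $K$ has nonempty interior in $V$. Definition 2 implies that $S$ is continuous and has a convex graph. Moreover,

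$$S(tu)=t^2S(u)\quad(t>0),\qquad S(u)+K\subseteq S(u)\subseteq K.\tag{12}$$

Only the first inclusion needs comment. If $k$ is interior to $K$ in $V$, then $t^2k\in X$ for small $t$, so $S(0)=K$. For $v\in S(u)$ and $k\in K$, convexity gives $(1-t)v+t(k/t)\in S((1-t)u)$. Now let $t\to0$.

Consider a strictly complementary problem, and put

$$u_n=P_Ux_n/\sqrt{\alpha_n},\qquad v_{0,n}=P_Vx_n/\alpha_n.$$

A ball in $V$ around $-\lambda$ lies in $N$, so $\lambda^Tv\ge c\|v\|$ on $K$ for some $c>0$. By (8) and (9), $E\|v_{0,\tau}\|$ is bounded along every sampling sequence. Thus, along subsequences, $(u_\tau,v_{0,\tau})$ converges in law to some $(u,v_0)$ with $E\|u\|^2+E\|v_0\|<\infty$.

With $t=\sqrt{\alpha_n}$, we have

$$A_n=\{a+b:\ a\in U,\ b\in V,\ v_{0,n}+b\in S_t(u_n+ta)\}.$$

By Definition 2, $A_\tau$ therefore converges to $U+(S(u)-v_0)$. The same applies to $B_\tau$. Hence statement 1 implies (H), and so implies statement 2.

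For the converse we need the limiting dynamics.

**Lemma 3:** Consider a strictly complementary problem with costs (6) and bounded measurements, on a set with a second-order expansion at $x^*=0$. In cycle $n$, put $v_i=P_Vz_i/\alpha_n$ and $p_i=P_U\nu_i/\sqrt{\alpha_n}$. Every sampling sequence has a subsequence along which $u_\tau$ and the variables $v_i,\nu_i,p_i,R_i$ of cycle $\tau$ converge jointly in law. The limits have the following properties.

1) The measurements are independent of $(u,v_0)$, the pairs $(u,v_0)$ and $(u,v_m)$ have the same law, and
$$v_i=P_{S(u)}[v_{i-1}+P_VR_i]=v_{i-1}+P_VR_i-\nu_i.$$
2) For each $\rho$, $p_i$ is bounded on $\{\|u\|<\rho\}$. Also,
$$p_i^Tu=-2\nu_i^Tv_i.\tag{13}$$
3) Let $\phi$ be a $C^2$ function on $U$ that is constant outside a bounded set. Then $E[(\phi(u_{\tau+1})-\phi(u_\tau))/\alpha_\tau]\to E[\mathcal L\phi]$, where
$$\mathcal L\phi=\tfrac12\operatorname{tr}\big(\Lambda\nabla^2\phi(u)\big)-\Big(\gamma u+\sum_ip_i\Big)^T\nabla\phi(u).$$
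Here $\gamma=1-\beta/2\in(0,1]$, and $\Lambda$ is the covariance of $\xi=P_U\sum_iR_i$.

*Proof:* Once $\alpha\le m$, we have $\|z_i\|\le(1-\alpha/m)\|z_{i-1}\|+\alpha\|R_i\|$. So the iterates and corrections are uniformly bounded. Property 1 follows from the convergence of $A_\tau$ and the continuity of projections.

Put $t=\sqrt\alpha$ and write $z_i=tu'+t^2v_i$, where $\|u'-u_n\|\le Ct$. Normality of $\nu_i$ means that

$$p_i^T(u''-u')+\nu_i^T(v''-v_i)\le0\qquad\text{for all }u''\in U,\ v''\in S_t(u'').\tag{14}$$

By Definition 2 and compactness, $\operatorname{dist}(0,S_t(u''))$ is bounded for bounded $u''$ and small $t$. Choose $u''-u'$ to be the unit vector along $p_i$. Since $v_i\in K$, on $\{\|u_n\|\le\rho\}$ we obtain

$$\|p_i\|\le C_\rho+\nu_i^Tv_i\le C_\rho+\operatorname{dist}(\nu_i,N)\|v_i\|.$$

The normal cone map has a closed graph. So, given $\epsilon>0$, there is $\epsilon'>0$ such that $\operatorname{dist}(\nu_i,N)\le\epsilon$ whenever $\|z_i\|\le\epsilon'$. The event $\|z_i\|>\epsilon'$ has probability $O(\alpha)$, while $\|p_i\|\le C/\sqrt\alpha$ always. Since $E\|v_i\|$ is bounded at time $\tau$, it follows that

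$$E\big[(\|p_i\|-C_\rho)^+;\ \|u_\tau\|\le\rho\big]\to0.$$

Thus $p_i$ is tight, is uniformly integrable on $\{\|u_\tau\|\le\rho\}$, and has the claimed bound in the limit.

Inequality (14) passes to the limit with $S$ in place of $S_t$. By (12), we may insert $(u'',v'')=(ku,k^2v_i)$ for any $k>0$. Differentiating at $k=1$ gives (13).

Finally, (4) and (6) give

$$u_{n+1}-u_n=\sqrt\alpha\,\xi-\alpha\Big(\gamma u_n+\sum_ip_i\Big)+o(\alpha)(1+\|u_n\|).$$

The vector $\xi$ is independent of $u_n$, and it is centered because $\lambda\in V$. The vector $\sqrt\alpha\,p_i$ is bounded and tends to zero in probability at time $\tau$. Taylor's formula gives property 3. ∎

Let $\ell(u)=\min_{v\in S(u)}\lambda^Tv$, and let $v^*=v^*(u)$ be the minimizer of least norm. We will use firm nonexpansiveness: a projection $P$ onto a closed convex set satisfies

$$\|Pa-Pb\|^2+\|(a-Pa)-(b-Pb)\|^2\le\|a-b\|^2.\tag{15}$$

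Suppose that $P_V\sum_iR_i=-\lambda$ is deterministic. Since $P_{S(u)}[v^*-\lambda]=v^*$, the centralized limit satisfies

$$\|\tilde v_1-v^*(\tilde u)\|^2\le\|\tilde v_0-v^*(\tilde u)\|^2-\|\tilde\nu+\lambda\|^2.$$

Lemma 2 gives $\tilde\nu=-\lambda$. Hence $\tilde v_1$ is a minimizer, and by (13),

$$\tilde p^T\tilde u=2\ell(\tilde u).\tag{16}$$

We now assume that $S(u_0)$ is not a shifted cone. Then $u_0\ne0$, since $S(0)=K$.

*Step 1: construction of the problem.* The support function of $S(u_0)$ is finite on $N$. As a convex function on $V$, it is differentiable at some point $-\lambda$ of the relative interior of $N$. For this $\lambda$, the function $\lambda^Tv$ has a unique minimizer $\bar v$ on $S(u_0)$.

By (12), the tangent cone of $S(u_0)$ at $\bar v$ contains $K$. It is strictly larger, since otherwise $S(u_0)=\bar v+K$. Choose $\bar w\notin K$ in its interior, and scale $\bar w$ up until $\bar v+\bar w\notin K$.

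As $u\to u_0$, all minimizers of $\lambda^Tv$ on $S(u)$ tend to $\bar v$, because $S$ is continuous and $\lambda^Tv\ge c\|v\|$ on $K$. For a small $\epsilon>0$, the point $\bar v+\epsilon\bar w$ is interior to $S(u_0)$. By convexity, a fixed neighborhood of it lies in $S(u)$ for all $u$ near $u_0$. So there is an open ball $O$ around $u_0$ such that, for $u\in O$, every minimizer $v$ satisfies

$$v+\epsilon\bar w\in S(u),\qquad v+\bar w\notin S(u).\tag{17}$$

Take $m=2$, the costs (6), and

$$R_1=\bar w,\qquad R_2=-\bar w-\lambda+\xi,$$

where $\xi\in U$ is bounded and centered, with identity covariance on $U$. Then $f(x)=\frac12\|x\|^2+\lambda^Tx$, so the problem is strictly complementary with solution $0$.

Suppose that (3) holds. Choose a sampling sequence with $\theta_{j,\cdot}$ constant on an interval $[j,M_j]$, where $\sum_{n=j}^{M_j}\alpha_n\to\infty$. Then $T_j\to0$. Apply Lemma 3 jointly to both algorithms. By (3), $\tilde u=u$. By (9), for every test function $\phi$,

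$$E[\mathcal L\phi]=E[\tilde{\mathcal L}\phi]=0.\tag{18}$$

*Step 2: $P(u\in O)>0$.* We use a barrier, as in the strong maximum principle. Suppose that the support of $u$ is at distance $\rho>0$ from $u_0$. Take $\rho'>\rho$, put $k(u)=(\rho'^2-\|u-u_0\|^2)^+$, and let $\phi=k^4$. The local bound on the $p_i$ gives, almost surely,

$$\mathcal L\phi\ge24\rho^2k^2-Ck^3,\qquad 0\le k\le\rho'^2-\rho^2,$$

with $C$ uniform for $\rho'\le\rho+1$. Since $P(k>0)>0$, taking $\rho'$ close to $\rho$ gives $E[\mathcal L\phi]>0$. This contradicts (18).

*Step 3: the corrections are normal at $v^*$.* Put

$$J=\nu_1^T(v_1-v^*)+\nu_2^T(v_2-v^*).$$

Both terms are nonnegative. Property 1 of Lemma 3 gives $E[\nu_1+\nu_2\mid u]=-\lambda$. By (13) and (16),

$$E[(p_1+p_2-\tilde p)^Tu\mid u]=-2E[J\mid u].$$

Use (18) with $\phi=((M-\|u\|^2)^+)^3$, where $M>\sup_{O}\|u\|^2$. Subtracting the two identities gives $E[((M-\|u\|^2)^+)^2J]=0$. Hence, almost surely on $\{u\in O\}$, we have $J=0$, and $\nu_1,\nu_2$ are normal to $S(u)$ at $v^*$.

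*Step 4: contradiction.* Work on $\{u\in O\}$. Let $\mathcal T$ be the tangent cone of $S(u)$ at $v^*$, translated to have apex $v^*$. By Step 3, the two steps $v_0\to v_1\to v_2$ are unchanged if we project onto $\mathcal T$ instead of $S(u)$.

By (17), $v^*+\bar w\in\mathcal T$. So in $\mathcal T$ the same inputs also produce the orbit $v^*\to v^*+\bar w\to v^*$, with corrections $0$ and $-\lambda$. Comparing the two orbits by (15),

$$\|v_2-v^*\|^2\le\|v_0-v^*\|^2-\|\nu_1\|^2-\|\nu_2+\lambda\|^2.$$

Lemma 2, applied with the indicator of $\{u\in O\}$, gives $\nu_1=0$ and $\nu_2=-\lambda$ almost surely on this event. Then $v_0=v_2$ minimizes $\lambda^Tv$ on $S(u)$, and $v_0+\bar w=v_1\in S(u)$. This contradicts (17) on an event of positive probability. Hence (3) fails. ∎

### D. Proof of Theorem 3

For the set (5), $N$ is generated by $(0,0,-1,0)$, $(0,0,0,-1)$ and $(0,\pm1,-1,-1)$. The vector $-\lambda=(0,0,-m,-m)$ is a strictly positive combination of these, so the problems are strictly complementary. The space $U$ is the $r$-axis, and

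$$S_t(u)=S(u)=\{(s,h_1,h_2):\ h_1,h_2\ge0,\ u^2+|s|\le h_1+h_2\}.$$

Thus Lemma 3 applies. Write $H=h_1+h_2$. The limiting corrections have the form

$$-\nu_i=\kappa_{i1}(0,1,0)+\kappa_{i2}(0,0,1)+\eta_i(-\vartheta_i,1,1),$$

where $\vartheta_i$ is a subgradient of $|s|$ at $v_i$. The multipliers are nonnegative and bounded, and each vanishes unless its constraint is active at $v_i$. Hence $-\nu_i^Tv_i=\eta_iu^2$. Put $\eta=\sum_i\eta_i$ and $\kappa=\sum_i(\kappa_{i1}+\kappa_{i2})$. By (13), for even $\phi$,

$$\mathcal L\phi=\frac m2\phi''(u)-(\gamma+2\eta)u\phi'(u).$$

We first derive two rules, valid for either algorithm.

*Lower rule: if every limit has $\eta=0$ on $\{u^2<m/6\}$, then $\liminf e_n\ge m/47$.*

Let $k=(1-6u^2/m)^+$ and $\phi=\frac m{18}(1-k^3)$. Then $\phi$ is $C^2$, with $\phi'=2uk^2$ and $\phi''=10k^2-8k$. Therefore

$$\phi\le u^2,\qquad 0\le u\phi'\le2\phi,\qquad 2-\phi''=(1-k)(2+10k)\le5(1-k^3)=90\phi/m.$$

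Since $\eta\phi'=0$, we get $\mathcal L\phi\ge m-47\phi$. Apply Lemma 1 to $E\phi(u_n)$ with $c=47$.

*Upper rule: if, for constants $a>0$ and $b\ge0$, every limit has $E[\eta u^2]\ge aE[u^2]-b$, then $\limsup e_n\le(m+4b)/(4a)$.*

By (7) and $\lambda^Tx_n\ge0$,

$$\|x_{n+1}\|^2\le(1-2\alpha)\|x_n\|^2+2\alpha x_n^T\Big(\lambda+\sum_iR_i\Big)+C\alpha^2.$$

The middle term is conditionally centered. Squaring gives $E\|x_{n+1}\|^4\le(1-2\alpha)^2E\|x_n\|^4+C\alpha^3$. By (4), $E\|x_n\|^4=O(\alpha_n^2)$, so $\|x_n\|^2/\alpha_n$ is uniformly integrable.

The form of the normals to (5) gives $|p_i|\le C(1+|u_n|)$ before passing to the limit. Property 3 of Lemma 3 therefore extends to $\phi=u^2$, and

$$E[\mathcal L\phi]\le m+4b-4aE[u^2].$$

Lemma 1 with $c=4a$ gives $\limsup E[u_n^2]\le(m+4b)/(4a)$.

It remains to include the other coordinates. Along any sampling sequence, $\alpha_\tau\|v_{0,\tau}\|^2$ tends to zero in probability, and hence in mean. By (8) and Lemma 1, $\limsup e_n\le\limsup E[u_n^2]+C/c$ for every $c>0$. Letting $c\to\infty$ proves the rule.

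*The centralized algorithm.* In Networks 1 and 2, relation (16) applies with $\ell(u)=mu^2$, so $\eta u^2=mu^2$. The upper rule gives $1/4$.

In Network 3, the $s$-measurements sum to zero, and $s$ remains zero by symmetry. Each step adds $m$ to one of $h_1,h_2$, and projection decreases neither. Thus $H\ge m$ after the step, and $\eta=0$ when $u^2<m$. The lower rule applies.

*IRMG in Network 1.* Again $s=0$. The second half of a cycle leaves $h_2\ge m/2$. Since $v_0$ and $v_m$ have the same law, this also holds at the start of the cycle. After $k\le m/2$ sub-steps, $h_1\ge k$ and $h_2\ge m/2-3k$. Hence

$$H\ge h_1+h_2/3\ge m/6.$$

The second half is symmetric. So $\eta=0$ when $u^2<m/6$, and the lower rule applies.

*IRMG in Network 2.* Write $b_i=P_VR_i$, so that $\|b_i\|^2=10$. From $v_i+\nu_i=v_{i-1}+b_i$ we get

$$\|v_i\|^2\le\|v_{i-1}\|^2+2b_i^Tv_{i-1}+10+2\eta_iu^2.$$

For odd $i$, we have $b_i+b_{i+1}=(0,-2,-2)$ and $\|v_i-v_{i-1}\|\le\sqrt{10}$. Since $H\ge u^2$,

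$$b_i^Tv_{i-1}+b_{i+1}^Tv_i\le-2u^2+10.$$

Summing over the cycle,

$$\|v_m\|^2-\|v_0\|^2\le2\eta u^2-2mu^2+20m.$$

Lemma 2 gives $E[\eta u^2]\ge mE[u^2]-10m$. The upper rule gives $41/4<11$.

*IRMG in Network 3.* The quantities $H+s$ and $H-s$ are nonnegative on $S(u)$, and projection decreases neither. In the first half of a cycle, each measurement changes them by $+68$ and $-72$, respectively. In the second half, the roles are exchanged. So $H-s\ge34m$ at the end of a cycle and, by equality in law, at its start. After $k\le m/2$ sub-steps,

$$2H\ge68k+(34m-72k)\ge32m.$$

The second half is symmetric, so $H\ge16m$ at every sub-step.

Let $Q_i$ be the value of $h_1-h_2$ at $v_i$. Then $Q_i=Q_{i-1}+4\varepsilon+\kappa_{i1}-\kappa_{i2}$. If $\kappa_{i1}>0$, then $Q_i=-H$, and if $\kappa_{i2}>0$, then $Q_i=H$. Hence

$$Q_i^2\le(Q_{i-1}+4\varepsilon)^2+2(\kappa_{i1}-\kappa_{i2})Q_i\le Q_{i-1}^2+8\varepsilon Q_{i-1}+16-32m(\kappa_{i1}+\kappa_{i2}).$$

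Also $\varepsilon Q_{i-1}\le\varepsilon Q_0+4(i-1)+\kappa$. Summing over $i$,

$$Q_m^2-Q_0^2\le8m\varepsilon Q_0+16m^2-24m\kappa.$$

The sign $\varepsilon$ is independent of $(u,Q_0)$, and $Q_0$ is integrable. Lemma 2 gives $E[\kappa\mid u]\le2m/3$.

The change of $H$ over a cycle is $\kappa+2\eta-2m$, and it has conditional mean zero given $u$. Thus $E[\eta\mid u]\ge2m/3$. The upper rule with $a=2m/3$ and $b=0$ gives $3/8$. ∎
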